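# A PEAK BOUND FOR $L_p$ SMOOTHING OF STRUCTURED $H^\infty$ CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A constrained $H^\infty$ problem can be smoothed by minimizing an $L_p$-norm of the closed-loop gain in place of its peak. An $L_p$-norm scarcely detects a narrow resonance, and the convergence theory of Fisher, Moore and Teo confines the controller to a compact finite-dimensional set on which resonances are controlled in advance.

In this paper we show that optimality itself controls them. We consider discrete-time plants which have no direct feedthrough from control to measurement and satisfy the standard rank conditions on the unit circle. The controller may have any sparsity pattern and unrestricted order, so the problem is in general non-convex. For $p\ge2$, every local minimizer of the $L_p$ cost is stabilizing, and its peak gain is at most $(cp)^{1/(p-1)}$ times that cost. Here $c$ depends only on the plant and the value of the cost. For controllers of bounded order the factor is $(cn^2p^2)^{1/(p-1)}$, where $n$ is the closed-loop order. When the optimal $H^\infty$ cost is finite and positive, global minimizers exist and are $H^\infty$-optimal to within $O(\log p/p)$. This order is exact, already for a $2\times2$ problem with a diagonal Youla parameter.

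KEY WORDS Constrained $H^\infty$ optimization; Smoothing; Decentralized control; Pólya algorithm; Subordination

## 1. INTRODUCTION AND BACKGROUND

Let $W_K$ be the closed-loop transfer function matrix produced by a controller $K$. The constrained $H^\infty$ problem is

$$\min_{K\in\mathcal K}J_\infty(K),\qquad J_\infty(K)=\operatorname*{ess\,sup}_{\theta}\bar\sigma[W_K(e^{i\theta})] \tag{1}$$

where $\bar\sigma$ is the largest singular value, $\mathcal K$ describes the controller structure and $K$ must be stabilizing. Fisher, Moore and Teo [1] proposed to replace the supremum by an $L_p$-norm and to apply smooth optimization software for increasing $p$. They proved subsequential convergence of global minimizers for controllers parametrized over a compact subset of $\mathbb R^l$, with no closed-loop pole on the stability boundary anywhere in that set.

This leaves the main risk of the method unexamined. Arbitrarily high peaks are compatible with a small $L_p$-norm, and an optimizer free to choose the controller dynamics might produce them. Such freedom is needed for the block-diagonal problems which motivate Reference 1. Near-optimal decentralized controllers can require unbounded order [2], and an optimal diagonal Youla parameter can be irrational [3]. Moreover, the set of achievable closed loops is in general non-convex [4], so that one can expect to find only local minima.

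Earlier results concern more special situations. The passage from $L_p$ to $L_\infty$ is Pólya's algorithm, whose rate for approximation from a fixed finite-dimensional space is classical [5]. Best approximation from the whole Hardy space $H^p$ has been analysed by duality, in the scalar case in Reference 6 and for unstructured matrices in Reference 7. These arguments rest on finite dimensionality or on convexity. Non-smooth methods [8] avoid the question by treating (1) directly at a fixed order.

Our purpose is to prove, without convexity or compactness, that local minimizers satisfy

$$\|W_K\|_\infty\le(cp)^{1/(p-1)}\|W_K\|_p,\qquad p\ge 2 \tag{2}$$

with $c$ determined by the plant and by $\|W_K\|_p$. The plant is assumed regular in the sense of (A1) below, and $\mathcal K$ must be invariant under certain changes of the frequency variable. Every sparsity constraint has this invariance when the order is unrestricted. Singular values may coincide on any set of frequencies.

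The idea is to compose the controller with an analytic self-map of the unit disc. This preserves its structure. If the plant were transformed in the same way, Littlewood's subordination principle would lower the $L_p$ cost by an amount which measures the sharpness of the peaks. Leaving the plant unchanged introduces an error of lower order. A sufficiently sharp peak therefore yields a descent direction.

The variations are those of Loewner's theory of conformal maps, and the facts we use about Hardy spaces and subordination are in References 9 and 10. Testing an extremal function against its radial derivative is familiar from Ryabykh's regularity theorem in Bergman spaces (see Reference 11).

In Section 2 we define the problem and the frequency transformations. In Section 3 we prove (2), its counterpart for bounded order and the convergence theorem. In Section 4 we discuss the use of the results and give two examples which show their sharpness.

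## 2. STRUCTURED CONTROLLERS AND FREQUENCY TRANSFORMATIONS

We work in discrete time and let $\lambda$ denote the unit delay. The open unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $\langle f\rangle$ is the mean of $f$ over $\mathbb T$. A *controller* is a matrix function $K$ which is analytic near $\lambda=0$ and has real Taylor coefficients. It need not be rational.

For a plant with real state-space matrices $A,B,C$, consider the loop

$$x=\lambda(Ax+Bu)+d_1,\qquad u=K(Cx+d_2) \tag{3}$$

Let $S_K$ be the transfer function from $(d_1,d_2)$ to $(x,u)$. It is analytic near zero. We call $K$ *stabilizing* if $S_K$ extends to an element of $H^\infty$, and *$p$-admissible* if it extends to an element of $H^p$. The performance and robustness channels are

$$W_j=D_j+\begin{bmatrix}C_j&E_j\end{bmatrix}S_K\begin{bmatrix}\lambda B_j\\G_j\end{bmatrix},\qquad W_K=\operatorname{diag}(W_0,\dots,W_M) \tag{4}$$

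Their constant real coefficient matrices are regarded as part of the plant. Let $q$ be the smaller dimension of $W_K$. We assume throughout that one channel satisfies the usual rank conditions.

(A1) For every $\lambda\in\mathbb T$ the matrices

$$M_1=\begin{bmatrix}I-\lambda A&-\lambda B\\C_0&E_0\end{bmatrix},\qquad M_2=\begin{bmatrix}I-\lambda A&\lambda B_0\\-C&G_0\end{bmatrix}$$

have full column rank and full row rank respectively.

Stable rational model matching, $W_0=T_{11}+T_{12}QT_{21}$, is the special case in which $K=Q$, $A$ is stable and $C(I-\lambda A)^{-1}B=0$. Then (A1) says that $T_{12}$ is injective and $T_{21}$ is surjective on $\mathbb T$.

*The smoothed problem*

Let $\|\cdot\|$ be either $\bar\sigma$ or a Schatten norm of exponent at least two. For $2\le p<\infty$ put

$$\|W\|_p=\langle\|W\|^p\rangle^{1/p},\qquad \|W\|_\infty=\operatorname*{ess\,sup}_{\mathbb T}\|W\|,\qquad J_p(K)=\|W_K\|_p$$

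Problem $P_p$ is to minimize $J_p$ over the $p$-admissible members of $\mathcal K$. Local minima are understood with respect to the distance $\|W_K-W_{K'}\|_p$. Our $p$ corresponds to $2p$ in Reference 1.

*Frequency transformations*

Let $\mathcal H$ be the set of real rational functions $h$ which have no poles and satisfy $\operatorname{Re}h>0$ on the closed disc. For $h\in\mathcal H$ define

$$\varphi_t(\lambda)=\lambda[1-th(\lambda)] \tag{5}$$

There is a $c_h>0$ such that $|1-th|\le1-c_ht$ on the closed disc for all small $t>0$. We consider two kinds of controller class.

(A2) If $K\in\mathcal K$ and $h\in\mathcal H$, then $K\circ\varphi_t\in\mathcal K$ for all small $t>0$.

(A2′) The same holds for $h=1$, and all members of $\mathcal K$ are rational of order at most $k$.

Condition (A2) holds whenever $\mathcal K$ is defined by requiring $K(\lambda)$ to lie in a fixed set for $\lambda$ near zero. This covers block-diagonal structure, arbitrary sparsity, repeated blocks and rank constraints. It also holds for prescribed minimum delays in individual entries, for stable controllers with a given gain bound, for positive real controllers and for intersections of these classes. Restricting any of them to order at most $k$ gives (A2′).

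**Lemma 1**

Under (A1) there are constants $\kappa$ and $r_0<1$, depending only on the plant, such that every $p$-admissible controller satisfies

$$\bar\sigma[S_K(\lambda)]\le\kappa\,(1+\bar\sigma[W_K(\lambda)]) \tag{6}$$

for $r_0\le|\lambda|<1$ and almost everywhere on $\mathbb T$.

*Proof.* Equations (3) give the identities of the system-level parametrization [12],

$$\begin{bmatrix}I-\lambda A&-\lambda B\end{bmatrix}S_K=\begin{bmatrix}I&0\end{bmatrix},\qquad S_K\begin{bmatrix}I-\lambda A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}$$

They hold near zero and hence throughout $\mathbb D$. Therefore

$$M_1S_KM_2=\begin{bmatrix}I-\lambda A&\lambda B_0\\C_0&W_0-D_0\end{bmatrix}$$

By (A1), $M_1$ has a bounded left inverse and $M_2$ a bounded right inverse on an annulus containing $\mathbb T$. This proves (6). ∎

**Lemma 2**

Under (A1) there is a constant $L\ge1$, depending only on the plant, with the following property. Let $K$ be $p$-admissible and let $h\in\mathcal H$. For all small $t>0$ the controller $K_t=K\circ\varphi_t$ is stabilizing, and on $\mathbb T$

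$$\|W_{K_t}-W_K\circ\varphi_t\|\le Lt|h|\,(1+\|W_K\circ\varphi_t\|)^2 \tag{7}$$

Moreover, $\|W_{K_t}-W_K\|_p\to0$ as $t\downarrow0$.

*Proof.* Put $S^t=S_K\circ\varphi_t$ and $N=\begin{bmatrix}A&B\\0&0\end{bmatrix}$. In the loop (3) with controller $K_t$, write $\lambda=\varphi_t+t\lambda h$ and regard $t\lambda h(Ax+Bu)$ as an addition to $d_1$. This gives, near zero,

$$S_{K_t}=(I-t\lambda hS^tN)^{-1}S^t \tag{8}$$

Since $S_K\in H^p$ and $|\varphi_t|\le1-c_ht$, we have $\bar\sigma(S^t)=O(t^{-1/p})$ uniformly on the closed disc. For small $t$ the inverse in (8) therefore exists there and has norm at most two. Thus $K_t$ is stabilizing and

$$\bar\sigma(S_{K_t}-S^t)\le2t|h|\,\bar\sigma(N)\,\bar\sigma(S^t)^2$$

Replacing $\lambda B_j$ by $\varphi_tB_j$ in (4) contributes at most a plant constant times $t|h|\bar\sigma(S^t)$. For small $t$ we have $|\varphi_t|\ge r_0$ on $\mathbb T$, so (7) follows from (6). One $L$ serves for all our matrix norms, since they lie between $\bar\sigma$ and $\sqrt q\,\bar\sigma$.

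By Littlewood's theorem, composition with $\varphi_t$ is a contraction on $H^p$. Hence the right-hand side of (7) has $L_p$-norm $O(t^{1-1/p})$. The contraction property and the density of polynomials also give $W_K\circ\varphi_t\to W_K$ in $H^p$. ∎

We call a $p$-admissible controller *stationary* if

$$\liminf_{t\downarrow0}\frac{J_p(K\circ\varphi_t)^p-J_p(K)^p}{t}\ge0 \tag{9}$$

for every $h\in\mathcal H$, and *radially stationary* if (9) holds for $h=1$. By Lemma 2, a local minimizer of Problem $P_p$ is stationary under (A2) and radially stationary under (A2′). Under (A2′) the same is true of a local minimizer in the state-space parameters of $K$, because $h=1$ merely multiplies the state and input matrices of $K$ by $1-t$.

## 3. PEAK BOUNDS FOR THE SMOOTH OPTIMIZATION PROBLEM

*The decrease produced by subordination*

For $F=\sum a_j\lambda^j$ let $\mathcal D(F)=\sum j|a_j|^2$ be its Dirichlet integral. Applying the Cauchy–Schwarz inequality to each coefficient of $F^2$ gives

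$$\|F\|_4^4\le\sum_{j,l}(j+l+1)|a_j|^2|a_l|^2\le1+2\mathcal D(F)\qquad\text{if }\|F\|_2\le1 \tag{10}$$

**Lemma 3**

For $F\in H^2$ and $h\in\mathcal H$,

$$\liminf_{t\downarrow0}\frac{\|F\|_2^2-\|F\circ\varphi_t\|_2^2}{t}\ge\frac2\pi\int_{\mathbb D}|F'|^2\operatorname{Re}h\;\mathrm dA$$

where $\mathrm dA$ is area measure.

*Proof.* The Littlewood–Paley identity states that

$$\|F\|_2^2=|F(0)|^2+\frac2\pi\int_{\mathbb D}|F'(z)|^2\log\frac1{|z|}\,\mathrm dA$$

For small $t$ we have $\operatorname{Re}\varphi_t'>0$, so $\varphi_t$ is univalent. Apply the identity to $F\circ\varphi_t$, change variables and subtract. We obtain

$$\|F\|_2^2-\|F\circ\varphi_t\|_2^2=\frac2\pi\int_{\mathbb D}|F'|^2w_t\,\mathrm dA$$

where $w_t(z)=-\log|1-th(\varphi_t^{-1}(z))|$ on $\varphi_t(\mathbb D)$ and $w_t(z)=-\log|z|$ elsewhere. In both cases $w_t\ge0$. Each fixed $z\in\mathbb D$ belongs to $\varphi_t(\mathbb D)$ for small $t$, by Rouché's theorem, and $w_t(z)/t\to\operatorname{Re}h(z)$. Fatou's lemma completes the proof. ∎

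Now fix a $p$-admissible $K$ with $m=J_p(K)>0$, and write

$$W=W_K,\qquad v(\lambda)=\frac{\|W(\lambda)\|}{m},\qquad\Lambda=\frac{L(1+m)^2}{m}\ge4 \tag{11}$$

Let $F$ be the scalar outer function with $|F|^2=v^p$ on $\mathbb T$. Since $\log\|W\|$ is bounded above by the Poisson integral of its boundary values,

$$\|F\|_2=1,\qquad v^p\le|F|^2\quad\text{in }\mathbb D \tag{12}$$

**Lemma 4**

Assume (A1). If $K$ is radially stationary, then

$$1+2\mathcal D(F)\le(3p\Lambda)^{p/(p-1)} \tag{13}$$

If $K$ is stationary, then in addition, for every $h\in\mathcal H$,

$$\frac2\pi\int_{\mathbb D}|F'|^2\operatorname{Re}h\;\mathrm dA\le p\Lambda\,\big\langle|h|(1+|F|^{2+2/p})\big\rangle \tag{14}$$

*Proof.* Put $v_t=v\circ\varphi_t$, $V_t=\max(1,v_t)$ and $F_t=F\circ\varphi_t$. By (7),

$$\|W_{K_t}\|/m\le v_t+t\Lambda|h|V_t^2\quad\text{on }\mathbb T$$

Also $tV_t=O(t^{1-1/p})$ uniformly. The mean value theorem therefore gives

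$$\|W_{K_t}\|^p/m^p\le v_t^p+(1+o(1))\,tp\Lambda|h|V_t^{p+1}$$

with $o(1)$ uniform on $\mathbb T$. Integrating and using (9) and (12), we find

$$\frac{1-\|F_t\|_2^2}{t}\le(1+o(1))\,p\Lambda\big\langle|h|(1+|F_t|^{2+2/p})\big\rangle+o(1) \tag{15}$$

First take $h=1$, and put $Y_t=1+2\mathcal D(F_t)$, which is finite. Since $1-(1-t)^{2j}\ge2jt(1-t)^{2j}$, the left-hand side of (15) is at least $Y_t-1$. Hölder's inequality and (10) give

$$\langle|F_t|^{2+2/p}\rangle\le\langle|F_t|^2\rangle^{1-1/p}\langle|F_t|^4\rangle^{1/p}\le Y_t^{1/p}$$

As $Y_t\ge1$ and $p\Lambda\ge8$, it follows that $Y_t\le3p\Lambda Y_t^{1/p}$ for small $t$. Monotone convergence yields (13).

By (10) and (13), $F\in H^4$. Hence $F_t\to F$ in $H^4$ for every $h\in\mathcal H$. Since $2+2/p\le3$, we may pass to the limit on the right-hand side of (15). Lemma 3 then gives (14). ∎

*Controllers of unrestricted order*

A finite Dirichlet integral does not imply boundedness. We obtain boundedness by concentrating $h$ near one frequency.

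**Theorem 1**

Assume (A1) and let $p\ge2$. Let $K$ be stationary with $J_p(K)>0$; in particular, under (A2), $K$ may be any local minimizer of Problem $P_p$ with non-zero cost. Then $K$ is stabilizing, its gain $\|W_K\|$ agrees almost everywhere on $\mathbb T$ with a Hölder continuous function, and

$$\|W_K\|_\infty\le(6400\,p\Lambda)^{1/(p-1)}\,\|W_K\|_p \tag{16}$$

where $\Lambda$ is given by (11).

*Proof.* Fix $a\in\mathbb D$, put $\delta=1-|a|$, and choose

$$h(\lambda)=\frac12\left(\frac1{1-\bar a\lambda}+\frac1{1-a\lambda}\right)\in\mathcal H \tag{17}$$

Then $\|h\|_2\le\delta^{-1/2}$ and $\|h\|_\infty\le\delta^{-1}$, so that $\|h\|_4\le\delta^{-3/4}$.

On the disc $|z-a|\le\delta/2$ we have $\operatorname{Re}(1-\bar az)\ge\delta$ and $|1-\bar az|\le5\delta/2$. Both terms of (17) have positive real part, so $\operatorname{Re}h\ge2/(25\delta)$ there. The integral of $|F'|^2$ over this disc is at least $\pi\delta^2|F'(a)|^2/4$. Thus (14) gives

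$$\delta|F'(a)|^2\le25\,p\Lambda\,\big\langle|h|(1+|F|^{2+2/p})\big\rangle \tag{18}$$

Because $F\in H^4$, the function $1+|F|^{2+2/p}$ belongs to $L_{4/3}$. Hölder's inequality in (18) yields $|F'(a)|=O(\delta^{-7/8})$. By the Hardy–Littlewood theorem, $F$ is Hölder continuous on the closed disc. The gain $m|F|^{2/p}$ is therefore Hölder continuous and bounded. By Lemma 1, $S_K\in H^p$ has bounded boundary values, so $K$ is stabilizing.

It remains to estimate $R=\|F\|_\infty$, which is now known to be finite and is at least one. We have

$$1+|F|^{2+2/p}\le R^{2/p}(1+|F|^2),\qquad\|1+|F|^2\|_2\le2R$$

The Cauchy–Schwarz inequality in (18) gives

$$|F'(a)|\le(50\,p\Lambda R^{1+2/p})^{1/2}\,\delta^{-3/4} \tag{19}$$

Suppose $R\ge2$, and let $\delta_0=4/R^2$. On $|a|=1-\delta_0$ we have $|F(a)|\le\delta_0^{-1/2}\|F\|_2=R/2$. Integrate (19) radially from this circle to a point of $\mathbb T$ where $|F|=R$. The result is

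$$R/2\le4\,(50\,p\Lambda R^{1+2/p})^{1/2}\delta_0^{1/4}=40\,(p\Lambda)^{1/2}R^{1/p}$$

Hence $R^{2(p-1)/p}\le6400\,p\Lambda$, an inequality which also holds when $R<2$. Since $R^{2/p}=\|W\|_\infty/m$, this is (16). ∎

*Controllers of bounded order*

The transformation (17) raises the order of the controller, so under (A2′) we have only (13). However, a rational function of degree $n$ can vary appreciably on only about $n$ scales near a given frequency. This is enough for a bound which does not involve the location of the closed-loop poles.

**Theorem 2**

Assume (A1) and let $p\ge2$. Let $K$ be rational and radially stationary with $J_p(K)>0$; in particular, under (A2′), $K$ may be any local minimizer of Problem $P_p$ with non-zero cost. If $n\ge1$ is at least the sum of the orders of the plant and the controller, then $K$ is stabilizing and

$$\|W_K\|_\infty\le(12000\sqrt q\;n^2p^2\Lambda)^{1/(p-1)}\,\|W_K\|_p \tag{20}$$

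*Proof.* A rational function in $H^p$ has no poles on the closed disc, so $K$ is stabilizing. Let $R$ be the maximum of $v^{p/2}$ on $\mathbb T$, attained at $\zeta$. Write $P_a[f]$ for the Poisson integral of $f$ at $a$, and set

$$X(r)=P_{r\zeta}[v^{p/2}],\qquad g(r)=(1-r)|X'(r)|,\qquad\mathrm d\tau=\frac{\mathrm dr}{1-r}$$

Since $X(0)\le1$ and $X(1)=R$, Hölder's inequality gives

$$R-1\le\int_0^1g\,\mathrm d\tau\le\left(\int_0^1g^2\,\mathrm d\tau\right)^{1/3}\left(\int_0^1g^{1/2}\,\mathrm d\tau\right)^{2/3} \tag{21}$$

We estimate the two factors in turn. Let $c_j$ be the Fourier coefficients of $|F|=v^{p/2}$ on $\mathbb T$. Douglas's formula expresses $\sum|j||\hat f_j|^2$ as the mean of $|f(z)-f(z')|^2/|z-z'|^2$ over $\mathbb T^2$. It shows that $\sum_{j\in\mathbb Z}|j||c_j|^2\le\mathcal D(F)$. Using $\sqrt{jl}\le j+l-1$ and Hilbert's inequality, we obtain

$$\int_0^1g^2\,\mathrm d\tau\le\sum_{j,l\ge1}\frac{4jl\,|c_j||c_l|}{(j+l-1)(j+l)}\le4\pi\sum_{j\ge1}j|c_j|^2\le2\pi\mathcal D(F) \tag{22}$$

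For the second factor write $W=Z/\chi$, where the real matrix polynomial $Z$ and the real scalar polynomial $\chi$ have degree at most $n$, and $\chi$ has no zeros on the closed disc. Then $b(\lambda)=\lambda^n\chi(1/\lambda)/\chi(\lambda)$ is a Blaschke product of degree $n$. The function $\widetilde W=\lambda^nZ(1/\lambda)/\chi(\lambda)$ is analytic on the closed disc and equals $b\overline W$ on $\mathbb T$.

The scalar function $\psi=\operatorname{tr}[(W-W(a))^{\mathrm T}\widetilde W]$ is analytic and vanishes at $a$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, it follows that

$$P_a\big[\|W-W(a)\|_{\mathrm F}^2\big]=P_a[\psi\bar b]=P_a\big[\psi\,(\bar b-\overline{b(a)})\big]$$

Since $P_a[|b-b(a)|^2]=1-|b(a)|^2$, the Cauchy–Schwarz inequality yields

$$P_a\big[\|W-W(a)\|_{\mathrm F}^2\big]\le q\,\|W\|_\infty^2\,(1-|b(a)|^2)$$

The radial derivative of the Poisson kernel is bounded in modulus by $2/(1-r)$ times the kernel. Hence, with $a=r\zeta$,

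$$g(r)\le2P_a\big[|v^{p/2}-v(a)^{p/2}|\big]\le p\sqrt q\,R\,(1-|b(a)|^2)^{1/2}$$

where the last step uses the mean value theorem and $\|\cdot\|\le\|\cdot\|_{\mathrm F}$.

Let $a_1,\dots,a_n$ be the zeros of $b$, and put $\delta=1-r$ and $\delta_j=1-|a_j|$. Then

$$1-|b(a)|^2\le\sum_j\frac{(1-|a|^2)(1-|a_j|^2)}{|1-\bar a_ja|^2}\le4\sum_j\min\left(\frac\delta{\delta_j},\frac{\delta_j}\delta\right)$$

The fourth root is subadditive, and $\int_0^\infty\min(s,1/s)^{1/4}\,\mathrm ds/s=8$. Therefore

$$\int_0^1g^{1/2}\,\mathrm d\tau\le12\,n\,(p\sqrt q\,R)^{1/2} \tag{23}$$

If $R\ge2$, then (21)–(23) give $R^3/8\le288\pi\,\mathcal D(F)\,n^2p\sqrt q\,R$. By (13),

$$R^2\le4000\sqrt q\;n^2p\,(3p\Lambda)^{p/(p-1)}$$

This also holds for $R<2$. Taking $p$th roots proves (20). ∎

*Existence and convergence*

We now add the following condition.

(A3) The class $\mathcal K$ is closed under uniform convergence on a neighbourhood of zero and contains a stabilizing controller. The infimum $\gamma$ of $J_\infty$ over its stabilizing members is positive.

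All the classes listed after (A2′) have the closure property, provided that the fixed set of values is closed.

**Theorem 3**

Assume (A1) and (A3). In Problem $P_p$ use either $\bar\sigma$ or the Schatten norm of exponent $p$. Then Problem $P_p$ has a global minimizer for every $p\ge2$. There is a constant $c$, independent of $p$, for which the following hold.

(i) Under (A2), every global minimizer $K^p$ is stabilizing and

$$\gamma\le J_\infty(K^p)\le(cp)^{1/(p-1)}\gamma=\gamma\left(1+\frac{\log p+O(1)}{p}\right) \tag{24}$$

(ii) Under (A2′), every global minimizer is stabilizing and $J_\infty(K^p)\le(cn^2p^2)^{1/(p-1)}\gamma$, where $n\ge1$ is at least $k$ plus the order of the plant.

(iii) In either case, every sequence $p\to\infty$ has a subsequence along which $S_{K^p}$ converges locally uniformly in $\mathbb D$ to $S_{K^*}$, where $K^*$ solves (1).

*Proof.* By Lemma 1, the functions $S_K$ of a minimizing sequence are bounded in $H^p$. A subsequence converges locally uniformly to some $S\in H^p$. From (3), the blocks of any $S_K$ satisfy

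$$S_{11}(0)=I,\qquad K=S_{22}-S_{21}S_{11}^{-1}S_{12}\quad\text{near zero}$$

The controllers therefore converge uniformly near zero. Their limit $K$ belongs to $\mathcal K$ and has $S_K=S$. The $H^p$-norm is lower semicontinuous under locally uniform convergence, so $K$ is a minimizer.

Let $m_*$ be the minimum for $p=2$ and the norm $\bar\sigma$. If $m_*=0$, the minimizer has $W_K=0$ and is stabilizing by Lemma 1, contrary to $\gamma>0$. Hence

$$0<m_*\le J_p(K^p)\le q^{1/p}\gamma,\qquad\Lambda\le\Lambda_*:=L(1+\sqrt q\,\gamma)^2/m_*$$

Theorems 1 and 2 now give (i) and (ii) with $c=12000\,q^{3/2}\Lambda_*$.

Finally, the $S_{K^p}$ are bounded in $H^\infty$ by (i), (ii) and Lemma 1. The compactness argument above gives a stabilizing limit $K^*\in\mathcal K$ with $J_\infty(K^*)\le\gamma$. This proves (iii). ∎

## 4. COMPUTATIONAL ASPECTS AND TWO EXAMPLES

*Remarks*

(i) For even $p$ and the Schatten norm, the integrand is the polynomial $\operatorname{tr}(W^*W)^{p/2}$. The function $J_p^p$ is then real analytic in the parameters of an internally stabilizing realization. Thus the assumption of distinct singular values in Reference 1 is needed neither for smoothness nor for convergence.

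(ii) Singular value constraints enter through the channels in (4), scaled so that the specifications read $\bar\sigma(W_j)\le1$. Suppose that they can be met strictly, so that $\gamma<1$. In case (i) of Theorem 3, $K^p$ meets all of them without any violation as soon as $(cp)^{1/(p-1)}\gamma\le1$.

(iii) Suppose that a class satisfying (A2) and (A3) is restricted to order at most $k$, and that some order $k_0$ suffices for stabilization. Then $m_*$ and $\gamma$ have positive lower and finite upper bounds which are uniform in $k\ge k_0$. A relative error $\varepsilon$ therefore requires only $p=O(\varepsilon^{-1}\log(n/\varepsilon))$, with no prescribed stability margin.

(iv) The case $p=2$ with the Frobenius norm is structured $H^2$ control. Under (A1)–(A3), an optimal linear time-invariant controller exists and is stabilizing, whether or not the problem is convex. By (16), every local optimum satisfies $\|W\|_\infty\le12800L(1+\|W\|_2)^2$.

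(v) Assumption (A1) cannot simply be omitted. For $W=1+(1-\lambda)Q$, every bounded $Q$ has $J_\infty\ge1$. The infimum of $J_p$ is zero for every finite $p$, because $1-\lambda$ is outer.

The following examples use the norm $\bar\sigma$ and satisfy (A1)–(A3). Constants denoted by $c$ with a subscript are positive and independent of $p$.

*Example 1: the power of $p$ in the peak bound*

Let $Q$ be scalar and take

$$W_0=Q,\qquad W_1=\tfrac12(1+\lambda)+(1-\lambda)Q$$

For bounded $Q$ we have $W_1(r)\to1$ as $r\uparrow1$. Thus $\gamma=1$, attained at $Q=0$.

Fix $0<\eta<1$, put $y=1-\lambda$ and take $Q=\epsilon y^\eta$. On $\mathbb T$,

$$|W_1|^2=1-\tfrac14|y|^2+2\epsilon\operatorname{Re}y^{1+\eta}+O(\epsilon|y|^{2+\eta})$$

As $\lambda\to1$ on $\mathbb T$ we have $|\arg y|\to\pi/2$, so $\operatorname{Re}y^{1+\eta}\le-c_1|y|^{1+\eta}$ near that point. For small fixed $\epsilon>0$ it follows that $|W_0|\le\frac12$ and $|W_1|^2\le1-c_2|y|^{1+\eta}$ on all of $\mathbb T$. Hence $J_p(K^p)^p\le c_3p^{-1/(1+\eta)}$, and

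$$\big(\|W_{K^p}\|_\infty/\|W_{K^p}\|_p\big)^{p-1}\ge c_4\,p^{1/(1+\eta)}$$

Since $\Lambda$ stays bounded and $\eta$ is arbitrary, the factor $p$ in (16) cannot be replaced by any smaller power of $p$.

*Example 2: the rate of convergence for a diagonal Youla parameter*

Example 1 does not show that $K^p$ is suboptimal for (1). For this we use a $2\times2$ problem of the kind studied by Megretski [3], whose solution is a conformal map associated with a lens. Fix $0<\beta<1$, put $\nu=1+\beta$ and $\alpha=\tan(\pi\beta/2)$, and let

$$W=\begin{bmatrix}1/\nu&\alpha\lambda\\-\alpha\lambda&1/\nu\end{bmatrix}+\lambda\begin{bmatrix}Q_1&0\\0&Q_2\end{bmatrix} \tag{25}$$

**Theorem 4**

For (25) we have $\gamma=(1+\alpha^2)^{1/2}$. For all large $p$, every minimizer of Problem $P_p$ satisfies

$$J_\infty(K^p)\ge\gamma\,(c_5\,p^{\beta/2})^{1/(p-1)}=\gamma\left(1+\frac{(\beta/2)\log p+O(1)}{p}\right)$$

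*Proof.* For the moment let $\gamma$ stand for $(1+\alpha^2)^{1/2}$. The function $\Gamma(z)=\max|z\pm i\alpha|$ is convex and 1-Lipschitz. If $Q_1=Q_2=Q$, the gain on $\mathbb T$ is $\Gamma(1/(\nu\lambda)+Q)$. Interchanging $Q_1$ and $Q_2$ preserves singular values. By convexity, the gain $g$ of any bounded pair therefore satisfies

$$g\ge\Gamma(y),\qquad y=1/(\nu\lambda)+(Q_1+Q_2)/2$$

Define $f$ by

$$\frac{f-1}{f+1}=\left(\frac{1-\lambda}{1+\lambda}\right)^{\nu}$$

It maps $\mathbb D$ conformally onto the exterior of the lens $\{\Gamma\le\gamma\}$, whose vertices are $\pm1$. The function $f-1/(\nu\lambda)$ is bounded and analytic, and taking it for $Q_1=Q_2$ gives the constant gain $\gamma$. Also

$$f'=-\frac{4\nu(1-\lambda^2)^\beta}{[(1+\lambda)^\nu-(1-\lambda)^\nu]^2}$$

so that $|\lambda^2f'|$ is bounded above and below by positive multiples of $|1-\lambda^2|^\beta$.

For $\lambda\in\mathbb T\setminus\{\pm1\}$, the gradient of $\Gamma$ at $f(\lambda)$ is the outward unit normal $-\lambda f'/|f'|$. By convexity,

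$$\frac{g-\gamma}{|f'|}\ge-\operatorname{Re}\frac{y-f}{\lambda f'}$$

The quotient on the right belongs to $H^1$ and vanishes at zero. Thus $\langle\mu g\rangle\ge\gamma$, where $\mu$ is the probability density proportional to $1/|f'|$. This identifies $\gamma$ as the optimal cost.

Choose $1<s<1/\beta$, with conjugate exponent $s'$. Then $\mu\in L_s$. Hölder's inequality and interpolation between $L_1$ and $L_s$ give

$$\langle g^l\rangle\ge\|\mu\|_s^{-s'}\gamma^l\qquad\text{for all }l\ge s' \tag{26}$$

From now on $g$ is the gain of $K^p$, which is bounded by Theorem 1, and $m=J_p(K^p)$. By (26), $m\ge\gamma-c_6/p$ for large $p$. Let $\tilde g$ be the gain of any other bounded pair. Differentiating $\langle((1-\epsilon)g+\epsilon\tilde g)^p\rangle\ge\langle g^p\rangle$ at $\epsilon=0$ gives

$$\langle g^{p-1}\tilde g\rangle\ge\langle g^p\rangle\ge m\,\langle g^{p-1}\rangle \tag{27}$$

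We construct a competitor as follows. For small $t>0$ put

$$r=1-\sqrt t,\qquad h=\frac{1+r\lambda^2}{1-r\lambda^2},\qquad\varphi=\lambda e^{-th},\qquad Q_1=Q_2=e^{-t}f\circ\varphi-\frac1{\nu\lambda}$$

The pole at zero cancels because $h(0)=1$. On $\mathbb T$ we have $1-|\varphi|\le t\operatorname{Re}h$ and $|\varphi-\lambda|\le t|h|\le2\sqrt t$. Integrating $|f'|$ radially from $\varphi(\lambda)$ to $\mathbb T$ gives

$$\Gamma(f\circ\varphi)\le\gamma+\xi,\qquad\xi=c_7\,t\,(|1-\lambda^2|+\sqrt t)^\beta\operatorname{Re}h$$

Now $\operatorname{Re}h$ is a Poisson kernel of width $\sqrt t$ in the variable $\lambda^2$, and $\beta<1$. Hence $\langle\xi\rangle\le c_8t^{1+\beta/2}$. Since $\Gamma(0)=\alpha<\gamma$, convexity yields

$$\tilde g\le\gamma-\tfrac12t(\gamma-\alpha)+\xi$$

Take $t=4c_6/[(\gamma-\alpha)p]$ and substitute in (27). We obtain

$$\tfrac14t(\gamma-\alpha)\langle g^{p-1}\rangle\le c_8\,t^{1+\beta/2}\,\|g\|_\infty^{p-1}$$

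Together with (26) for $l=p-1$, this proves the theorem. ∎

## 5. CONCLUSIONS

For regular discrete-time plants of the form (3), and controller structures invariant under frequency transformations, a local minimizer of the $L_p$ cost cannot conceal a large resonance. Its peak exceeds its $L_p$ cost by at most the factor in (16), in which the power of $p$ is optimal. Convexity, compactness and distinct singular values are not required. When the optimal $H^\infty$ cost is finite and positive, global minimizers exist and approach it at the rate $\log p/p$, and this order cannot be improved.

The results do not assert that local minima are close to global ones. We have not determined whether the dependence on $n$ in Theorem 2 is necessary. The best general coefficient of $\log p/p$ in (24) is shown only to lie between $\frac12$ and $1$.
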